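# Bayes and Tukey Beyond Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilad-Bachrach, Navot and Tishby showed that a point of large *Tukey Depth* is a good binary classifier. Their analysis concerns half spaces, whereas with more labels a class can be any convex polyhedron. We ask what the *Tukey Depth* says about general convex sets. We prove that under a log-concave measure, every convex set is a level set of a convex function whose tail is at most exponential, with equality at that level. This yields a sharp, dimension free concentration inequality. If a convex set misses mass $p$, then its $t$-fold dilation about a point $z$ misses at most $p^t/D(z)^{t-1}$. The *Tukey Depth* $D(z)$ is the best possible constant, for every measure and every $z$. We also obtain sharp bounds for sample averages and for moments of asymmetric norms. Finally, we show that with any number of labels the error of the *Bayes Point* is at most $2-1/e\simeq1.63$ times that of the Bayes classifier, although the center of gravity can lose a factor of $e$. For symmetric posteriors the optimal factor is exactly $3/2$.

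## 1 Introduction

We study Bayesian learning of linear classifiers with more than two labels. The target is a vector in $\mathbb R^n$, drawn from a known posterior $\nu$. The Bayes classifier predicts the most probable label of each instance. It is optimal, but it is usually not a member of the concept class. The best member of the class is called the *Bayes Point* [2].

For two labels, Gilad-Bachrach, Navot and Tishby [1] related this problem to the *Tukey Depth* [3],

$$D(z)=\inf\{\nu(H): H \text{ is a closed half space and } z\in H\}.$$

If $\nu$ is log-concave, its center of gravity has depth at least $1/e$ [4, 5]. They deduced that this point errs at most $e-1$ times as often as the Bayes classifier. They also defined the *Bayes Depth*, which applies to any number of labels, but did not evaluate it for multi-class linear classifiers.

A third label changes the picture. Suppose that $\theta$ is uniform on $[0,1]$, and we are asked whether it lies below $0.49$, above $0.51$, or in between. The center point answers "in between" and is wrong with probability $0.98$, while the Bayes classifier is wrong with probability $0.51$. Yet the center point is optimal for every binary threshold question.

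To avoid thin classes we can perturb the center at random. We must then bound the probability that the perturbed point leaves a large class. For a half space this is a one-dimensional calculation, but a class may have any number of facets. This leads to our question: *does the Tukey Depth control general convex sets as well as it controls half spaces?* We show that it does, with no loss in the constants.

### 1.1 The results of this paper

We describe the results for log-concave measures. Most are proved for $\rho$-concave measures.

Theorem 1 is the main result. For every convex set $A$ with $\nu(A^c)=p$, it provides a convex function $f$ which crosses the level $\ln(1/p)$ on the boundary of $A$ and satisfies $\nu\{f\ge s\}\le e^{-s}$ for all $s$. Questions about $A$ are thereby reduced to questions about a half line under the exponential distribution.

From it we derive a Brunn–Minkowski inequality for the depth of sets (theorem 2), and the concentration inequality

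$$\nu\big(\mathbb R^n\setminus(z+t(A-z))\big)\le \frac{p^{\,t}}{D(z)^{t-1}},\qquad t\ge1 \tag{1}$$

(theorem 3). No larger constant can replace $D(z)$, so the *Tukey Median*, the deepest point, is precisely the point at which (1) is strongest. Theorem 4 gives the largest possible probability that an average of independent samples leaves $A$.

Inequalities of type (1) go back to Borell's lemma [10]. For symmetric convex sets, Lovász and Simonovits [11] (for balls) and Guédon [12] proved that $\nu((tA)^c)\le p^{(t+1)/2}$. The extensions to arbitrary sets [13, 14, 15] show, for convex $A$, that the *union* of the $t$-fold dilations about all points of $A$ misses at most $p^t$. Inequality (1) concerns one dilation about a prescribed center and requires no symmetry. Corollary 1 shows moreover that, for compact $A$, a single member of that union already achieves $p^t$. For the Gaussian measure, half spaces were known to be extremal for dilations about the center [16]. The concentration inequality of [1] also involves $D(z)$. It concerns Lipschitz images of product measures and has a factor exponential in $n$, so neither result implies the other.

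We then return to learning. With three or more labels, the *Bayes Depth* of a point equals its *Tukey Depth*. The center of gravity therefore guarantees only a factor of $e$. This is worse than the factor $2$ of Gibbs sampling [6, 7], which is the best earlier bound we know for the multi-class *Bayes Point*. (The later work on depth and *Bayes Point Machines* in [8, 9] treats two labels.) Theorem 5 shows that a weighted average of $z$ and a Gibbs sample achieves $2-D(z)$. This is optimal for every symmetric posterior.

Section 2 proves the main theorem. Section 3 derives the concentration inequalities, and section 4 treats the *Bayes Point*. Section 5 discusses what remains open. Appendix A collects facts about concave measures, and appendix B contains a limiting argument.

### 1.2 Preliminaries and Notation

Throughout, $\nu$ is a probability measure with a density on $\mathbb R^n$, and $\Omega$ is the interior of its support. For $-\infty<\rho\le1/n$, the measure is *$\rho$-concave* if

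$$\nu(\lambda B+(1-\lambda)B')\ge\big[\lambda\nu(B)^\rho+(1-\lambda)\nu(B')^\rho\big]^{1/\rho}$$

for all $\lambda\in[0,1]$ and all Borel sets $B,B'$ of positive measure. The case $\rho=0$, understood as a limit, is log-concavity. The condition weakens as $\rho$ decreases, and it is preserved by conditioning on a convex set. For such measures $\Omega$ is convex, $\nu(\Omega)=1$, and $D(z)>0$ exactly when $z\in\Omega$.

Define

$$G(s)=(1-\rho s)_+^{1/\rho}\quad(s\ge0),\qquad \Lambda(p)=\frac{1-p^\rho}{\rho}\quad(p>0).$$

For $\rho=0$ these are $G(s)=e^{-s}$ and $\Lambda(p)=\ln(1/p)$. The function $\Lambda$ is decreasing, $G(\Lambda(p))=p$ for $p\le1$, and

$$\Lambda(py)=\Lambda(p)+p^\rho\Lambda(y). \tag{2}$$

We write $\xi$ for a random variable with $\Pr[\xi>s]=G(s)$. Its law is $\rho$-concave on $\mathbb R$, and for $\rho=0$ it is exponential.

## 2 Convex Sets and Half Lines

**Theorem 1.** *Let $\nu$ be $\rho$-concave and let $A$ be a convex set with $p=\nu(A^c)\in(0,1)$. There is a convex function $f:\Omega\to[0,\infty)$ such that*

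1. *$f\le\Lambda(p)$ on $\Omega\cap A$ and $f\ge\Lambda(p)$ on $\Omega\setminus A$;*
2. *$\nu\{f\ge s\}\le G(s)$ for all $s\ge0$.*

For a half space, the positive part of a suitable affine function works, because the tail of a linear functional is $\rho$-concave. For a polyhedron, the mass beyond each facet has such a tail. However, these tails decay at different rates, and their sum need not be $\rho$-concave. We therefore rescale the facets until all the rates agree. The scales are found by minimizing a potential, an idea familiar from semi-discrete optimal transport and Aleksandrov's curvature problem [17, 18].

*Proof.* We treat a closed polyhedron $A$ here. The general case follows by approximation (appendix B). Write

$$A\cap\Omega=\{\theta\in\Omega:\ \ell_i(\theta)\le0,\ i=1,\dots,m\},$$

where the $\ell_i$ are affine functions with unit gradients and none can be omitted.

Since $\nu(A)>0$, some point of $\Omega$ satisfies all the inequalities strictly. For each $i$, some point of $\Omega$ violates only the $i$-th one. The segment between these two points contains a point $v_i\in\Omega$ with

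$$\ell_i(v_i)=0,\qquad \ell_j(v_i)<0\quad(j\ne i). \tag{3}$$

In particular no two of the $\ell_i$ are proportional. Also, the set $B_i$ on which $\ell_i>0$ and all other $\ell_j$ are negative has positive measure.

For $w\in(0,\infty)^m$ define

$$\varphi_w=\max_i w_i\ell_i,\qquad C_i=\{\theta:\varphi_w(\theta)=w_i\ell_i(\theta)\},\qquad T_i(u)=\nu\{\theta\in C_i: w_i\ell_i(\theta)>u\}.$$

The cells $C_i$ are convex, cover $\mathbb R^n$, and overlap in null sets. Put $p_i=T_i(0)=\nu(C_i\setminus A)$, so that $\sum_ip_i=p$.

First we compute $T_i'(0)$. The section $C_i\cap\{\ell_i=0\}$ is the facet $\{\ell_i=0,\ \ell_j\le0\ \forall j\}$, which does not depend on $w$. Let $\sigma_i$ be the integral of the density of $\nu$ over this facet. By (3), $v_i$ is an interior point of $C_i\cap\Omega$. Lemma 2 in appendix A therefore gives $0<\sigma_i<\infty$ and

$$T_i'(0)=-\sigma_i/w_i. \tag{4}$$

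Next we choose $w$. Let $\mathbf 1=(1,\dots,1)$ and

$$J(w)=\int_{\Omega\setminus A}\ln\frac{\varphi_w}{\varphi_{\mathbf 1}}\,d\nu+\sum_i\frac{\sigma_i}{w_i}.$$

On $\Omega\setminus A$ the ratio $\varphi_w/\varphi_{\mathbf 1}$ lies between $w_{\min}$ and $w_{\max}$, and on $B_i$ it equals $w_i$. Hence $J$ is finite and continuous, and

$$J(w)\ge p\ln w_{\min}+\frac{\min_i\sigma_i}{w_{\min}}+\Big(\min_i\nu(B_i)\Big)\ln\frac{w_{\max}}{w_{\min}}.$$

The sublevel sets of $J$ are thus compact in $(0,\infty)^m$, so $J$ has a minimizer. Ties in the maximum have measure zero, so dominated convergence gives $\partial J/\partial w_i=p_i/w_i-\sigma_i/w_i^2$. At the minimizer, $p_i=\sigma_i/w_i>0$, and (4) becomes

$$T_i'(0)=-T_i(0)\qquad\text{for every } i. \tag{5}$$

Finally we use concavity. The sets $K(u)=C_i\cap\{w_i\ell_i>u\}$ satisfy

$$\lambda K(u)+(1-\lambda)K(u')\subseteq K(\lambda u+(1-\lambda)u').$$

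Since $\nu$ is $\rho$-concave, the function $u\mapsto\Lambda(T_i(u)/p_i)$ is convex on the interval where $T_i>0$. It vanishes at $0$, and by (5) its derivative there is $1$. Hence it is at least $u$ on this interval.

Given $s\ge0$, define $u$ by $s=\Lambda(p)+p^\rho u$. If $T_i(u)>0$, then (2) gives $\Lambda(pT_i(u)/p_i)\ge s$. So in all cases

$$T_i(u)\le\frac{p_i}{p}\,G(s).$$

Let $f=(\Lambda(p)+p^\rho\varphi_w)_+$. This function is convex and has the first property. Summing over $i$ gives $\nu\{f>s\}=\sum_iT_i(u)\le G(s)$. The second property follows because $G$ is continuous and $G(0)=1$. □

## 3 Concentration of Measure at Deep Points

In this section $\nu$ is $\rho$-concave.

### 3.1 The Depth of a Set

**Definition 1.** *The depth of a nonempty set $S\subseteq\Omega$ is*

$$D(S)=\inf\{\nu(A^c):A\text{ is convex and }A\cap S=\emptyset\}.$$

By the separation theorem, $D(\{z\})$ is the *Tukey Depth* of $z$. Thus $D(S)>0$. Also $D(S)\ge\nu(S)$ when $S$ is measurable. In the language of discrete geometry, $S$ is a weak $\varepsilon$-net for every $\varepsilon>1-D(S)$.

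**Lemma 1.** *If a convex function $f:\Omega\to[0,\infty)$ has the second property in theorem 1, then $\inf_Sf\le\Lambda(D(S))$.*

*Proof.* Let $s=\inf_Sf$. The convex set $\{f<s\}$ misses $S$, so $D(S)\le\nu\{f\ge s\}\le G(s)$. □

**Theorem 2.** *For nonempty $S,T\subseteq\Omega$ and $\lambda\in[0,1]$,*

$$\Lambda\big(D(\lambda S+(1-\lambda)T)\big)\le\lambda\Lambda(D(S))+(1-\lambda)\Lambda(D(T)).$$

*In particular, if $\nu$ is log-concave then $D(\lambda S+(1-\lambda)T)\ge D(S)^\lambda D(T)^{1-\lambda}$.*

For single points this is the known concavity of the *Tukey Depth* (see e.g. [19]), whose proof needs only half spaces.

*Proof.* Let $A$ be a convex set which misses $\lambda S+(1-\lambda)T$, and let $p=\nu(A^c)>0$. It suffices to bound $\Lambda(p)$ by the right hand side. If $p=1$ then $\Lambda(p)=0$. Otherwise take $f$ from theorem 1. For $a\in S$ and $b\in T$,

$$\Lambda(p)\le f(\lambda a+(1-\lambda)b)\le\lambda f(a)+(1-\lambda)f(b).$$

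Take the infimum over $a$ and $b$ and apply lemma 1. □

### 3.2 Dilations

**Theorem 3.** *Let $A$ be convex, $z\in\Omega$ and $\lambda\in(0,1)$. Put*

$$p=\nu(A^c),\qquad q=\Pr_{\theta\sim\nu}\big[\lambda\theta+(1-\lambda)z\notin A\big].$$

*If $q>0$, then $p>0$ and*

$$\Lambda(p)\le\lambda\Lambda(q)+(1-\lambda)\Lambda(D(z)). \tag{6}$$

*For every $\nu$, $z$ and $\lambda$, the depth $D(z)$ is the largest constant with which (6) holds for all convex $A$.*

For $\rho=0$ and $t=1/\lambda$ this is inequality (1). Its dependence on $p$ and $t$ is also optimal. For the exponential distribution, equality holds whenever $z\ge\ln2$ and $A=(-\infty,a]$ with $a\ge z$.

*Proof.* Let $S=\{\theta\in\Omega:\lambda\theta+(1-\lambda)z\notin A\}$. Then $D(S)\ge q$ and $p\ge D(\lambda S+(1-\lambda)z)>0$. Theorem 2 with $T=\{z\}$ gives (6).

For optimality, let $A$ be the complement of a closed half space $H$ whose boundary contains $z$. Then $p=q=\nu(H)$. If (6) holds with $d$ in place of $D(z)$, it follows that $d\le\nu(H)$. Taking the infimum over $H$ gives $d\le D(z)$. □

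If the center may depend on the set, the depth factor disappears.

**Corollary 1.** *Let $\nu$ be log-concave and let $A$ be a compact convex set with $p=\nu(A^c)\in(0,1)$. There is a point $y\in A$ such that, for all $t\ge1$, the set $y+t(A-y)$ misses mass at most $p^t$.*

For symmetric $A$ we have $y+t(A-y)\subseteq(2t-1)A$, so the corollary contains the inequality of [11, 12].

*Proof.* Take $f$ from theorem 1. Since $\nu\{f\ge s\}<1$ for every $s>0$, there are points $y_j\in\Omega$ with $f(y_j)\to0$. They eventually lie in $A$, and we may assume that $y_j\to y\in A$.

Let $\theta\in\Omega$ lie outside $y+t(A-y)$. Since $A$ is closed, $y_j+(\theta-y_j)/t\notin A$ for large $j$. Therefore $\ln(1/p)\le f(\theta)/t+(1-1/t)f(y_j)$. In the limit $f(\theta)\ge t\ln(1/p)$, and this event has probability at most $p^t$. □

We also obtain a sharp Kahane–Khinchin inequality for asymmetric norms.

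**Corollary 2.** *Let $\nu$ be log-concave, $z\in\Omega$, and let $N:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous. Then*

$$r\longmapsto\left(\frac{E_{\theta\sim\nu}\,N(\theta-z)^r}{D(z)\,\Gamma(r+1)}\right)^{1/r}$$

*is non-increasing on $(0,\infty)$. It is constant when $\nu$ is exponential, $z\ge\ln 2$ and $N(x)=x_+$.*

For example, every centered log-concave vector satisfies $E\,N^2\le2e\,(E\,N)^2$, and $2e$ is optimal.

*Proof.* We use the single crossing argument of reliability theory [20]. Write $D=D(z)$ and $R(s)=\Pr[N(\theta-z)>s]$, and assume that $N$ is not identically zero. Applying (1) to the sets $\{N(\theta-z)\le s\}$ shows that $(R(s)/D)^{1/s}$ is non-increasing.

Fix $r<r'$ and choose $\kappa>0$ with $E\,N(\theta-z)^r=D\,\Gamma(r+1)\kappa^{-r}$. Then $\Delta(s)=R(s)-De^{-\kappa s}$ satisfies $\int_0^\infty s^{r-1}\Delta(s)\,ds=0$. By the monotonicity above, $\Delta$ is non-negative before some point $s_0$ and non-positive after it. Hence

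$$\int_0^\infty s^{r'-1}\Delta(s)\,ds=\int_0^\infty\big(s^{r'-r}-s_0^{r'-r}\big)s^{r-1}\Delta(s)\,ds\le0.$$

This says that $E\,N(\theta-z)^{r'}\le D\,\Gamma(r'+1)\kappa^{-r'}$. In the exponential example $R(s)=De^{-s}$, so equality holds. □

### 3.3 Averages of Samples

**Theorem 4.** *Let $A$ be convex with $p=\nu(A^c)\in(0,1)$. Let $\theta_1,\dots,\theta_m$ be independent samples from $\nu$, and let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. For any non-negative weights $\lambda_j$ with sum $1$,*

$$\Pr\Big[\sum_j\lambda_j\theta_j\notin A\Big]\le\Pr\Big[\sum_j\lambda_j\xi_j\ge\Lambda(p)\Big].$$

*Equality holds when $\nu$ is the law of $\xi$ and $A=(-\infty,\Lambda(p)]$.*

*Proof.* Take $f$ from theorem 1. If the average lies outside $A$, then $\Lambda(p)\le\sum_j\lambda_jf(\theta_j)$. The variables $f(\theta_j)$ are independent, and each is stochastically dominated by $\xi$. The equality case is immediate. □

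For a log-concave measure and equal weights, the bound is $p^m\sum_{j=0}^{m-1}(m\ln\frac1p)^j/j!$. It tends to zero exactly when $p<1/e$. Theorem 4 is thus a finite sample form of the Mean Voter Theorem [5], valid for all convex sets.

## 4 The Multi-Class Bayes Point

An instance $x$ with $k$ labels consists of vectors $x_1,\dots,x_k\in\mathbb R^n$ and offsets $b_1,\dots,b_k\in\mathbb R$. The concept $\theta$ assigns it the label

$$\arg\max_y\,(\theta\cdot x_y+b_y),$$

with ties going to the smallest $y$. As in [1, example 3], the offsets belong to the instance. The model includes the usual multi-class linear classifiers and linear structured prediction.

The concepts which give $x$ a particular label form a convex set, which we call a *class*. Hence version spaces are convex, and a $\rho$-concave prior has $\rho$-concave posteriors. Any partition into slabs by hyperplanes $u\cdot\theta=s_1<\dots<s_{k-1}$ is an instance: take the scores $\sum_{j<y}(u\cdot\theta-s_j)$.

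We use the zero-one loss. Let $\mathrm{err}_x(h)$ be the probability that $h$ mislabels $x$, over the target and any internal randomness of $h$. Let $h_{\mathtt{opt}}$ be the Bayes classifier. The *Bayes Depth* [1] is

$$D_{\text{Bayes}}(h)=\inf_x\frac{\mathrm{err}_x(h_{\mathtt{opt}})}{\mathrm{err}_x(h)},$$

with $0/0=1$.

### 4.1 Generalization Bounds

**Proposition 1.** *If $k\ge3$, then $D_{\mathrm{Bayes}}(z)=D(z)$ for every $z\in\mathbb R^n$.*

*Proof.* Let $A$ be a most probable class of $x$. If $z\in A$, the ratio is $1$. Otherwise $\mathrm{err}_x(h_{\mathtt{opt}})=\nu(A^c)\ge D(z)$, so the ratio is at least $D(z)$.

Conversely, let $H$ be a half space with $z$ on its boundary. Consider three slabs, where the middle one is a thin neighborhood of $\partial H$. As it shrinks, the error of $z$ tends to $1$, while the Bayes error is at most $\nu(H)+o(1)$. □

In a simplex, the largest *Tukey Depth* is $(n/(n+1))^n$, which tends to $1/e$ [4]. So no deterministic choice of a concept guarantees a factor below $e$ on all instances. A randomized choice does much better.

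**Theorem 5.** *Let $\nu$ be $(-1)$-concave and let $D(z)\ge d>0$. Draw $\theta\sim\nu$ and put*

$$h=d\,z+(1-d)\,\theta .$$

*Then for every instance $x$, with any number of labels,*

$$\mathrm{err}_x(h)\le(2-d)\,\mathrm{err}_x(h_{\mathtt{opt}}).$$

The hypothesis covers all log-concave posteriors, as well as heavy tailed ones such as the multivariate Cauchy distribution.

*Proof.* Let $A$ be a most probable class. Then $p=\nu(A^c)$ is the Bayes error. Let $q=\Pr[h\notin A]$. The prediction is correct whenever $h$ and the target both lie in $A$, and these events are independent. Hence

$$\mathrm{err}_x(h)\le p+(1-p)q. \tag{7}$$

If $q=0$ we are done. Otherwise apply theorem 3 with $\rho=-1$ and $\lambda=1-d$. Here $\Lambda(p)=1/p-1$, so

$$\frac{1-p}{p}\le(1-d)\Big(\frac1q-1\Big)+d\Big(\frac1d-1\Big)=\frac{1-d}{q}.$$

Thus $(1-p)q\le(1-d)p$, and (7) completes the proof. □

**Corollary 3.** *Let $\nu$ be log-concave. For every distribution over instances, some concept in $\Omega$ has expected error at most $2-1/e$ times that of the Bayes classifier. If $\nu$ is symmetric about a point, the factor is at most $3/2$.*

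*Proof.* Take $z$ to be the center of gravity. Its depth is at least $1/e$, and it is $1/2$ in the symmetric case. Average theorem 5 over $x$ and choose a value of $h$ whose error is at most the mean. □

### 4.2 Lower Bounds

**Proposition 2.** *(a) For every $\nu$ and $k\ge2$, there is a distribution over instances with $k$ labels on which every concept has at least $\frac32-\frac1{2(k-1)}$ times the Bayes error.*

*(b) There are a log-concave posterior and a distribution over instances on which every concept has more than $1.54$ times the Bayes error.*

Part (a) shows that, as $k$ grows, the factor $3/2$ in corollary 3 is optimal for each symmetric posterior separately.

*Proof.* (a) Bisect $\nu$ by a hyperplane. Choose one side at random to be a single class, and cut the other into $k-1$ parallel slabs of equal mass. The Bayes error is $1/2$. Every concept has error $1/2$ on one of the two instances, and error $1-\frac1{2(k-1)}$ on the other.

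(b) Let the concepts be the points of the hyperplane $\sum_i\theta_i=N$ in $\mathbb R^N$, and let $\nu$ be uniform on its non-negative part. Then $p(s)=\nu\{\theta_i>s\}=(1-s/N)^{N-1}$.

Draw $i$ uniformly, and draw $s\in[0.4,N)$ with density proportional to $1/(1-p(s))$. Let $\{\theta_i\le s\}$ be one class, and cut its complement into $k-1$ parallel slabs of equal mass. The Bayes error is at most $p(s)$. The error of a concept $\theta$ is at least

$$\Big(1-\frac1{k-1}\Big)p(s)+(1-p(s))\,\mathbf 1[\theta_i>s].$$

Every $\theta$ satisfies $\frac1N\sum_i(\min(\theta_i,N)-0.4)_+\ge0.6$. Indeed, this follows from $\sum_i\theta_i=N$ if all coordinates are at most $N$, and otherwise a single term suffices. The ratio of expected errors is therefore at least

$$1-\frac1{k-1}+\frac{0.6}{I_N},\qquad I_N=\int_{0.4}^N\frac{p(s)}{1-p(s)}\,ds .$$

Since $p(s)\le e^{-s/2}$ for $N\ge2$, dominated convergence gives $I_N\to-\ln(1-e^{-0.4})<1.11$. The ratio exceeds $1.54$ for large $N$ and $k$. □

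### 4.3 Computational Complexity

As noted in [1], finding a provably deep point is expensive. Theorem 4 allows us to replace that point by a few posterior samples, whose number depends on neither $n$ nor $k$.

**Theorem 6.** *Let $\nu$ be log-concave, let $\theta_0,\dots,\theta_m$ be independent samples from $\nu$, and put*

$$h=\Big(1-\frac1e\Big)\theta_0+\frac1{em}\sum_{j=1}^m\theta_j .$$

*Then $\mathrm{err}_x(h)\le\big(2-\frac1e+\frac1{4m}\big)\mathrm{err}_x(h_{\mathtt{opt}})$ for every $x$.*

*Proof.* Define $A,p,q$ as in (7). If $p=0$, then $A\supseteq\Omega$ and $q=0$. Otherwise let $b=1/(e-1)$. Theorem 4, followed by conditioning on $\xi_1,\dots,\xi_m$, gives

$$q\le\Pr\Big[\xi_0\ge(1+b)\ln\tfrac1p-\tfrac bm\textstyle\sum_{j\ge1}\xi_j\Big]\le p^{1+b}\,(1-b/m)^{-m}.$$

The function $(1-p)p^b$ is maximal at $p=1/e$. Therefore

$$\frac{(1-p)q}{p}\le\Big(1-\frac1e\Big)e^{-b}(1-b/m)^{-m}.$$

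The logarithm of $e^{-b}(1-b/m)^{-m}$ is

$$\sum_{j\ge2}\frac{b^j}{jm^{j-1}}\le\frac{-\ln(1-b)-b}{m}<\frac{0.3}{m}.$$

Since $e^{0.3/m}\le1+0.35/m$ and $0.35(1-1/e)<1/4$, the claim follows from (7). □

### 4.4 Mistake Bound

Inequality (1) also applies in the on-line model. Let $\kappa=-\ln(1-1/e)$ and $t=1/((e-1)\kappa)\simeq1.27$.

**Theorem 7.** *Fix a sequence of labeled instances, and suppose that the concepts consistent with it have mass $\gamma>0$ under a log-concave prior. In each round predict with $z+(\theta-z)/t$, where $z$ is the center of gravity of the current posterior and $\theta$ is a sample from it. The expected number of mistakes is at most*

$$\frac1{e\kappa}\ln\frac1\gamma\simeq0.80\ln\frac1\gamma .$$

The argument of [1, theorem 2] gives $\frac1\kappa\ln\frac1\gamma$ for the center of gravity, which is $e$ times larger. Gibbs sampling gives $\ln\frac1\gamma$.

*Proof.* Suppose that the true class has posterior mass $1-p$ in some round. By (1), a mistake has probability $q\le(ep)^t/e$. The function

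$$u\mapsto\ln(-\ln(1-e^u))=\ln\sum_{j\ge1}e^{ju}/j$$

is convex on $u<0$. At $u=-1$ it has value $\ln\kappa$ and slope $t$. Hence $-\ln(1-p)\ge\kappa(ep)^t\ge e\kappa q$. The product of the factors $1-p$ over all rounds is at least $\gamma$, so summing gives the bound. □

## 5 Summary and discussion

The *Tukey Depth* is defined by half spaces, but under a concave measure it governs all convex sets. The reason is theorem 1: after its facets are rescaled, a polyhedron has a tail no heavier than that of the extremal half line. The resulting inequalities for dilations, moments and sample averages are sharp and do not involve the dimension. They also characterize the *Tukey Median* as the best center of concentration in the sense of (6).

For classification with many labels, a point of depth $D$ guarantees the factor $1/D$ by itself, and $2-D$ after it is averaged with a Gibbs sample. This determines the worst case factor of the *Bayes Point* for every symmetric log-concave posterior. For general log-concave posteriors we have not determined it. We show only that it lies between $1.54$ and $2-1/e$. The optimal factor for a fixed number of labels, and for losses other than the zero-one loss, is also left open.

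## A Concave Measures

A non-negative function $g$ is *$\alpha$-concave* if $g(\lambda a+(1-\lambda)b)$ is at least the $\lambda$-weighted power mean of order $\alpha$ of $g(a)$ and $g(b)$, whenever both are positive. We use two standard results.

- A measure with a density on $\mathbb R^n$ is $\rho$-concave if and only if it has a density $g$ which is $\rho/(1-n\rho)$-concave [21]. We always use this version of the density, taken to be zero outside $\Omega$. It is positive and continuous on $\Omega$.
- If $g$ is an integrable $\rho/(1-n\rho)$-concave function, then its integrals over a family of parallel hyperplanes form a $\rho/(1-\rho)$-concave function of one variable [21, 22]. This function is finite, positive and continuous in the interior of its support.

**Lemma 2.** *Let $\nu$ be $\rho$-concave and let $C$ be convex. Let $\ell$ be an affine function with unit gradient which vanishes at an interior point of $C\cap\Omega$. Then $r\mapsto\nu(C\cap\{\ell>r\})$ is differentiable at $0$. Its derivative is $-\int_{C\cap\{\ell=0\}}g$, which is finite and nonzero.*

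*Proof.* Apply the second result to $g\mathbf 1_C$. The function $M(r)=\int_{C\cap\{\ell=r\}}g$ has $0$ in the interior of its support, so it is finite, positive and continuous there. By Fubini's theorem, $\nu(C\cap\{\ell>r\})=\int_r^\infty M$. □

## B From Polyhedra to Convex Sets

We complete the proof of theorem 1. Let $A$ be convex with $p=\nu(A^c)\in(0,1)$. Its closure $\bar A$ has the same measure and is the intersection of a decreasing sequence of closed polyhedra $A_j$. Then $p_j=\nu(A_j^c)\to p$. For large $j$, section 2 provides a function $f_j$ for $A_j$.

By lemma 1, $0\le f_j(\theta)\le\Lambda(D(\theta))<\infty$ for every $\theta\in\Omega$. A pointwise bounded sequence of convex functions on an open convex set has a subsequence which converges locally uniformly to a finite convex function [23, theorem 10.9]. Let $f$ be such a limit.

Along this subsequence, Fatou's lemma gives $\nu\{f>s\}\le\liminf_j\nu\{f_j>s\}\le G(s)$. The second property follows by the continuity of $G$.

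On $\Omega\cap A$ we have $f_j\le\Lambda(p_j)$, so $f\le\Lambda(p)$. A point of $\Omega\setminus\bar A$ lies outside $A_j$ for large $j$, so $f\ge\Lambda(p)$ there. Finally, $A$ and $\bar A$ have the same interior. Every point of $\Omega\setminus A$ is therefore a limit of points of $\Omega\setminus\bar A$, and the first property follows by the continuity of $f$. □
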